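# CHAINS AND CLUSTERS OF $r$TH NEAREST NEIGHBORS: LARGE-RANK RESULTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw an arrow from each point of a homogeneous Poisson process in $\mathbb R^d$ to its $r$th nearest neighbor only. For fixed $d\ge2$ we determine the limiting form, as $r\to\infty$, of the connected cluster of a typical point. Let $b_d$ be the fraction of a ball left uncovered by an equal ball centered on its boundary. With probability tending to 1 the chain of successive $r$th neighbors ends in a mutual pair, and its length is asymptotically exponential with mean $(4\pi b_dr)^{1/2}$. The size of the cluster, divided by $4\pi b_dr$, converges in law to a chi-square variable with one degree of freedom. Subtrees spanned by finitely many sampled points converge, after rescaling, to those of the Brownian continuum random tree, embedded in space by Brownian motion.

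NEAREST NEIGHBORS; MUTUAL PAIRS; POISSON PROCESS; CONTINUUM RANDOM TREE

## 1. Introduction and motivation

Nearest neighbor relations divide a pattern of points into groups, a device long used in ecology (Clark (1956)). If each point is joined to its first neighbor, the groups are small and each contains one mutual pair. If each point is joined to its $r$th neighbor instead, distances need not decrease along a chain of arrows, longer cycles become possible, and the size of the groups is far from evident.

Consider a homogeneous Poisson process with an extra point at the origin, and let $\phi(x)$ be the $r$th nearest neighbor of $x$. The *chain* of $x$ is $x,\phi(x),\phi^2(x),\dots$. Let $T$ be the number of distinct points in the chain of $0$. The *cluster* $\mathcal C$ is the set of points whose chains meet that of $0$.

Schilling (1986) studied two local characteristics of this system. The mutual neighbor value $p_1'(r,r)$ is the probability that $\phi^2(0)=0$. The neighbor-sharing value $p_2'(r,r)$ is the expected number of ordered pairs of distinct points which $\phi$ sends to $0$. He found their limits as $d\to\infty$, and he also noticed that on the line $p_2'(r,r)\to3/2$ as $r\to\infty$. We keep the dimension fixed, let the rank grow, and ask what these two quantities imply for the whole cluster.

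A guess is obtained by reversing the arrows. The cluster then resembles a branching process with offspring mean $1-p_1'$ and offspring variance near $p_2'$. The family containing a typical individual of such a process has size roughly $(p_2'/p_1'^2)\chi_1^2$. We prove that this guess is correct for every fixed $d\ge2$. Put

$$b_d=\frac{\operatorname{vol}\{B(0,1)\setminus B(e,1)\}}{\operatorname{vol}B(0,1)}\quad(|e|=1),\qquad \epsilon=(4\pi b_dr)^{-1/2}.$$

We show that $p_1'(r,r)\sim\epsilon$ and $p_2'(r,r)\to1$, that $\epsilon T$ is asymptotically exponential, and that $\epsilon^2|\mathcal C|$ is asymptotically $\chi^2_1$. In the plane, for example, $|\mathcal C|/r$ converges in law to $(4\pi/3+2\sqrt3)\chi_1^2$.

The difficulty is dependence. Each arrow fixes the exact number of points in a ball, and these balls overlap heavily. One such condition perturbs later steps by a relative amount of order $r^{-1/2}$, which is also the order of the chance that the chain stops. The perturbations must therefore be shown to cancel over $\sqrt r$ steps, even in the plane, where the chain keeps returning to explored ground.

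Section 2 shows how exact ranks can be replaced by windows of ranks, and evaluates $p_1'$ and $p_2'$. Section 3 treats a single chain. Section 4 joins chains together to obtain the size and shape of the cluster. Earlier work and some consequences are discussed in Section 5.

## 2. Mutual and shared neighbors of high rank

**2.1. Notation.** Throughout, $d\ge2$ is fixed and $r$ is large. Let $\mu$ be $\lambda$ times Lebesgue measure, with $\lambda$ chosen so that $\mu(B(x,s))=rs^d$. Let $\Pi$ be Poisson with intensity $\mu$, and let $\Pi^0=\Pi\cup\{0\}$. Balls are open, so $\phi(x)=x'$ means that $B(x,|x-x'|)$ holds exactly $r$ points, $x$ included. Put

$$\ell=\log r,\quad \beta=\frac1{100d},\quad \Delta=r^{-1/2-\beta},\quad N=\lfloor\sqrt{r\ell}\rfloor,\quad M=\lfloor r^{1/8}\rfloor,\quad k=6\lceil\ell\rceil .$$

An integer $m\ge0$ is fixed. Positive constants $c,C$ may depend on $d$, $m$ and any test functions, and may change from line to line. We write $O^*(x)$ for $O(\ell^Cx)$. A quantity is *negligible* if it is $O(r^{-A})$ for every $A$. A set is *separated* if its points are at least $\Delta$ apart.

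We often use the fact that a uniform point $U$ on a sphere of radius between $1/2$ and $2$ satisfies

$$P(U\in\text{a given slab of width }t)=O(\sqrt t),\qquad P(U\in\text{a given ball of radius }t)=O(t).\tag{2.1}$$

Call a configuration *regular* if

$$|\Pi(A)-\mu(A)|\le 2\ell^5\big(1+\sqrt{\mu(A)}\big)\tag{2.2}$$

for every $A\subset B(0,r)$ formed by Boolean operations from at most four open or closed balls of radius at most 3. Rounding centers and radii to multiples of $r^{-2}$ brackets these sets by polynomially many sets. By Bernstein's inequality, with probability at least $1-e^{-\ell^4}$ the configuration $\Pi^0$ is regular and stays regular after the removal of any set with $O(\ell^3)$ points per unit ball. All points considered below lie in $B(0,2r/3)$.

A *skeleton* $H$ is a finite set $V\ni0$ of *marked* points together with some arrows $v\to v'$ between them, at most one from each point. It *occurs* if $V\subset\Pi^0$ and $\phi(v)=v'$ for each arrow. Write $B_v=B(v,|v-v'|)$ and

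$$F(H)=P\big(\Pi(B_v)=r-|V\cap B_v|\text{ for every arrow}\big).$$

By the multivariate Mecke formula (Last and Penrose (2017)), $F(H)$ is the intensity of occurrence of $H$ with respect to $\mu^{|V|-1}$. Given that $H$ occurs, the unmarked points form a Poisson process conditioned on these counts. We denote this law by $P_H$, and under it $\Pi$ means the unmarked points.

Skeletons will be built by following the chain of $0$ and then the chains of points $y_1,\dots,y_m\in B(0,r/2)$. Each chain is followed until it steps to a marked point, but for at most $N$ steps. A separated skeleton in which $j$ chains have been started is *good* if:

- (G1) every arrow has length within $\ell^6r^{-1/2}$ of 1;
- (G2) no unit ball contains more than $j\ell^3$ marked points;
- (G3) the sum of $|v-w|^{-1}$ over marked pairs with $|v-w|\le1$ is at most $jr^{1/2+2\beta}$.

Regularity implies (G1).

We measure a set of skeletons by the expected number of tuples $(y_1,\dots,y_m)$ leading to it at some stage. The total measure is polynomial in $r$. By Markov's inequality, an error term with negligible integral is itself negligible outside a set of skeletons of negligible measure. Such skeletons are called *exceptional* and are excluded from conditional statements. For example, $P_H(\Pi\text{ is irregular})$ is negligible for good $H$.

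**2.2. Changing the counts.** Consider finitely many balls $B_v$ with radii in $[1/2,2]$, whose centers $v$ are separated and number $O^*(1)$ per unit ball. Let $D_v$ be the smaller of 1 and the distance from $v$ to the nearest other center.

Let $\mathbf n(\Pi)$ list the counts in these balls. At one point we shall also list the counts in the cubes of a grid of side $a=r^{-20\beta}$ covering $B(0,r)$. When no grid is used, put $a=1$. Assign to a unit change in the count of $B_v$ the cost

$$\gamma_v=\ell^{C}(ra^dD_v)^{-1/2}.$$

Assign to a unit change in a cube the cost $\ell^C(ra^d)^{-1/2}+\sum\gamma_v$, summed over the balls meeting the cube.

**Lemma 2.1.** *For a suitable $C$, if the change from $\mathbf n$ to $\mathbf n'$ has total cost $\Gamma\le1$, then*
$$P(\mathbf n(\Pi)=\mathbf n,\ \Pi\text{ regular})\le e^{\Gamma}P(\mathbf n(\Pi)=\mathbf n').$$

*Proof.* Let $s_v$ be the radius of $B_v$. For another center $w$, the function
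$$g_{vw}(x)=(|x-w|^2-s_w^2)-(|x-v|^2-s_v^2)$$
is affine with gradient of length $2|v-w|$. Let $\tau$ be a sufficiently high power of $1/\ell$. Choose points $x_v\in\partial B_v$ one at a time so that:

- $|g_{vw}(x_v)|>\tau|v-w|$ for every other center $w$ within distance 5 of $v$;
- $x_v$ is farther than $\tau a$ from the points already chosen and from the faces of the grid.

This is possible because each of the $O^*(1)$ conditions, with a family of parallel faces counted as one, excludes a fraction $O(\sqrt\tau)$ of the sphere. The set
$$\{x\in B(x_v,\tau a/4):\ \big||x-v|^2-s_v^2\big|<\tau D_v/4\}$$
lies in one cube and meets no sphere except $\partial B_v$. That sphere cuts it into two parts, each of $\mu$-measure at least $c\tau^dra^dD_v$. Moving a point between the parts changes $\Pi(B_v)$ and no other listed count.

Each cube also contains a ball of radius $\tau a/4$ missing all these sets and all the spheres. Adding or deleting a point there changes the count of the cube. The accompanying changes in ball counts can be undone as above.

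Thus $\mathbf n$ is turned into $\mathbf n'$ by adding fixed integers $j_A$ to the counts in disjoint sets $A$, each lying inside or outside every listed set. If $C$ is large, $\sum|j_A|\mu(A)^{-1/2}\le\ell^{-6}\Gamma$. These counts are independent Poisson variables, independent of the rest of the process. Under (2.2), the shift multiplies the Poisson probability of $\Pi(A)$ by $\exp O(\ell^5|j_A|\mu(A)^{-1/2})$. The shift is one-to-one, and the lemma follows. ∎

We can now replace an exact rank by a window of ranks. Define the kernel
$$J(x,x')=\frac{\lambda}{2M+1}\,I\big(|\Pi(B(x,|x-x'|))-r|\le M\big).$$

**Lemma 2.2.** *Let $H$ be good. Form $H'$ by adding at most $k+1$ points and at most $k+1$ arrows, in such a way that the tails of all arrows in $H'$ are separated. Then the conditional intensity of $H'$ satisfies*
$$\frac{F(H')}{F(H)}=(1+O(r^{-c}))\,E_H\Big[\prod_{\text{new arrows }x\to x'}\lambda^{-1}J(x,x');\ \Pi\text{ regular}\Big],$$
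*up to an error whose integral over the new points is negligible.*

*Proof.* New arrows violating (G1) contribute only on irregular configurations, so we ignore them. Without the restriction to regular $\Pi$, the expectation is an average of terms $P(\mathbf n(\Pi)=\mathbf n')/F(H)$. In each term the old balls have the counts prescribed by $H$, and the new balls have counts in $[r-M,r+M]$.

Each such $\mathbf n'$ differs from the vector prescribed by $H'$ at cost $O^*(M(r\Delta)^{-1/2})=O(r^{-c})$. Apply Lemma 2.1 in both directions. The irregular parts left over have total integral at most $e^{O(\ell^2)-\ell^4/2}$, since only $O(\ell)$ points of $B(0,r)$ are involved. ∎

**2.3. The smoothed kernel.** Write $J^n$ for the $n$-fold composition of $J$ with respect to Lebesgue measure.

**Lemma 2.3.** *Let $\Pi$ be regular.*

*(a) Each of the measures $J(x,x')\,dx'$ and $J(x',x)\,dx'$ describes a step from $x$ of length $1+O^*(r^{-1/2})$, whose direction has density $1+O(r^{-c})$ with respect to the uniform law.*

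*(b) There is a non-random function $\Theta\ge0$, vanishing outside $B(0,k)$, bounded and Lipschitz uniformly in $r$, and with integral $1+O(r^{-c})$, such that*
$$J^k(w,z)=\Theta(z-w)+O(r^{-c}).$$

*(c) The estimate in (b) still holds if the intermediate points must be at distance at least $\Delta$ from each other and from a given set with $O^*(1)$ points per unit ball.*

*Proof.* (a) Fix a unit vector $u$. Both $B(x,s)$ and $B(x+su,s)$ increase with $s$ and have measure $t=rs^d$. By (2.2), in either family the count lies in $[r-M,r+M]$ on a $t$-interval of length $2M+O^*(\sqrt M)$, situated at $t=r+O^*(\sqrt r)$. In polar coordinates $\lambda\,dx'=dt\,du$, which gives (a).

(b) Let $q$ be the density of the sum of two independent uniform unit vectors. It is smooth on $0<|x|<2$. We first show that for fixed $\eta>0$,
$$J^2(x,x'')=q(x''-x)+O(r^{-c})\qquad(\eta\le|x''-x|\le2-\eta).\tag{2.3}$$

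Describe the middle point $x'$ by $t_1=r|x'-x|^d$, $t_2=r|x'-x''|^d$, and its direction $\zeta\in S^{d-2}$ from the axis through $x$ and $x''$. In the relevant range these coordinates are smooth, and
$$\lambda^2dx'=\big(q(x''-x)+O^*(r^{-1/2})\big)\,dt_1\,dt_2\,d\zeta$$
with $d\zeta$ normalized. The first factor of $J^2$ confines $t_1$ to an interval of length $2M+O^*(\sqrt M)$.

Now fix $t_1$ and $\zeta$. Changing $t_2$ by $h$ alters $B(x',|x'-x''|)$ by a set of measure $O(|h|)$, so its count changes by $h+O^*(1+\sqrt{|h|})$. Hence the count is $r+O^*(1)$ for some $t_2$, and lies in the window for a set of $t_2$ of measure $2M+O^*(\sqrt M)$. This proves (2.3).

Choose a Lipschitz function $\chi$ with values in $[0,1]$, vanishing off $\eta\le|x|\le2-\eta$, such that $q_0=(1-\chi)q$ has integral less than $e^{-3}$. Put $q_1=\chi q$, $J_1(x,x'')=\chi(x''-x)J^2(x,x'')$ and $J_0=J^2-J_1$. For $\ell\le j\le k/2$,
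$$J^{2j}=J_0^{\,j}+\sum_{i<j}J_0^{\,i}J_1J^{2(j-1-i)}.$$

By (a), the rows of $J_0$ have mass at most $e^{-2}$, and $J_0\le\lambda$. So $J_0^{\,j}=O(1/r)$ uniformly. In the other terms, (2.3) and the bounds on row and column masses allow $J_1$ to be replaced by the Lipschitz function $q_1$.

Let $\sigma$ be the uniform law on the unit sphere. By (a), on bounded Lipschitz functions the transpose of $J$ acts as convolution with $\sigma$, and $J_0$ acts as convolution with $q_0$, each with error $O(r^{-c})$. These convolutions do not increase the supremum or the Lipschitz constant. Replacing one factor at a time gives
$$J^{2j}(w,z)=\sum_{i<j}\big(q_0^{*i}*q_1*\sigma^{*2(j-1-i)}\big)(z-w)+O(r^{-c}).$$
The sum is uniformly bounded and Lipschitz, and has integral $1-(\int q_0)^j$. Taking $j=k/2$ proves (b). Taking $j=k/6$ shows that $J^{k/3}\le C$.

(c) There are $O^*(1)$ ways to violate the requirement, each involving at most two intermediate points. Divide the $k$ steps into three equal stretches. One stretch has neither of these points in its interior, and integrating out that interior costs a factor at most $C$.

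Generate the remaining points forward from $w$ and backward from $z$, using (a). The offending point generated last must fall in a given ball of radius $\Delta$, which has mass $O(\Delta)$ by (2.1). The total excluded is $O^*(\Delta)$. ∎

The two local characteristics are now easily evaluated.

**Theorem 2.1.** *For fixed $d\ge2$, as $r\to\infty$, $p_1'(r,r)\sim\epsilon$ and $p_2'(r,r)\to1$.*

*Proof.* Let $S$ and $\tilde S$ be the balls of radius $|\phi(0)|$ about $0$ and $\phi(0)$. The pair is mutual when $S\setminus\tilde S$ and $\tilde S\setminus S$ hold equally many other points. The first number is binomial with parameters $r-1$ and $b_d$. The second is independent of it, and is a sum of $r$ independent geometric variables of mean $b_d$, because $\mu(S)$ has a gamma law. The difference has bounded mean and variance asymptotic to $2b_dr$. The local central limit theorem gives the first assertion.

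For the second, we use the mass transport principle: under a translation-covariant rule, the expected masses sent and received by $0$ are equal. Let each $x$ send to $\phi(x)$ the number of other points within $\Delta$ of $x$. This shows that pairs closer than $\Delta$ contribute at most $r\Delta^d\to0$ to $p_2'$. Pairs with an arrow longer than 2 contribute an exponentially small amount. By Lemmas 2.2 and 2.3(a), the remaining pairs contribute
$$(1+o(1))\,E\Big[\iint_{|x-x'|\ge\Delta}J(x,0)J(x',0)\,dx\,dx';\ \Pi\text{ regular}\Big]+o(1)\to1.\qquad∎$$

## 3. Chains

**3.1. Comparison with a random walk.** Let $H$ be a good skeleton consisting of completed chains, and let $X_0$ be a new starting point separated from it. For the first chain, $H$ is empty and $X_0=0$. Write
$$X_{i+1}=\phi(X_i)=X_i+s_iU_{i+1},\qquad |U_{i+1}|=1,\qquad S_i=U_1+\dots+U_i .$$

The chain is *alive* at time $i$ if $X_0,\dots,X_i$ are distinct and not in $H$. In that case let $H_i$ be $H$ together with these points and the arrows between them. Let $h_i$ be the conditional probability, given $H_i$, that $X_{i+1}$ is already marked. Write $h_i=h_i^*+h_i'$, where $h_i^*$ is the probability that $X_{i+1}=X_{i-1}$, and $h_0^*=0$.

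Let $\Gamma_i=\ell^C\sum\gamma_v$, summed over the points of $H_i$ within distance 5 of $X_i$, with $D_v$ computed from all points of $H_i$. While the skeleton remains good, (G2), (G3) and the Cauchy–Schwarz inequality give
$$\sum_i\Gamma_i^2=O^*\Big(r^{-1}a^{-d}\sum_vD_v^{-1}\Big)=O^*(a^{-d}r^{-1/2+2\beta}).\tag{3.1}$$
This is $O(r^{-c})$ with or without the grid. No grid is used until Step 3 below.

Given a good $H_i$, the $\mu$-density of a new point at $X_i+su$ is $F(H_{i+1})/F(H_i)$. Compare it with
$$g(s)=P_{H_i}\big(\Pi^0(B(X_i,s))=r\big),$$
which does not involve $u$. The two count vectors differ only by one unit in each old ball, and each listed cube, containing the new point. By Lemma 2.1 in both directions, the density lies between $e^{-\Gamma_i}g(s)$ and $e^{\Gamma_i}g(s)$, up to an error of negligible integral.

We may therefore alter the law of each step by a negligible amount in total variation, and assume the following. The length $s_i$ satisfies (G1). Given $H_i$, $s_i$ and the fact that $X_{i+1}$ is new, the direction $U_{i+1}$ has a density $\theta_i=e^{O(\Gamma_i)}$ with respect to $\sigma$.

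Let $Q$ be the law of a chain that always steps to a new point, has the same conditional law for $s_i$, and has uniform directions. Halt it when its skeleton ceases to be good or becomes exceptional, but continue to draw directions. Under $Q$ the $U_i$ are independent and uniform. On histories alive at time $n$ and not halted earlier,
$$\frac{dP}{dQ}=\Lambda_n=\prod_{i<n}(1-h_i)\,\theta_i(U_{i+1}).$$

The product of the $\theta_i$ is a $Q$-martingale with second moment at most $\exp(C\sum\Gamma_i^2)\le2$. So every set $E$ of such histories satisfies
$$P(E)\le(2Q(E))^{1/2}.\tag{3.2}$$

**Lemma 3.1.** *Under both $P$ and $Q$, outside a negligible event, the following holds for every $n\le N$ such that the chain is alive at time $n$ and $H_n$ is separated. The skeleton $H_n$ is good and not exceptional, and*
$$|X_n-X_0-S_n|=O^*(r^{-1/4}),\qquad \prod_{i<n}\theta_i(U_{i+1})=1+O(r^{-c}),\tag{3.3}$$
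$$\sum_{i\le n}h_i'=O(r^{-c}),\qquad \sum_{i\le n}h_i^*=\epsilon n+O(r^{-c}).\tag{3.4}$$
*In particular, $\Lambda_n=e^{-\epsilon n}(1+O(r^{-c}))$.*

*Proof.* All assertions below are made outside negligible events.

*Step 1: the geometry of the chain.* Work under $Q$, up to the halting time. The sums $\sum(s_i-1)U_{i+1}$ and $\sum\log\theta_i(U_{i+1})$ have increments $O^*(r^{-1/2})$ and $O(\Gamma_i)$, with conditional means $0$ and $O(\Gamma_i^2)$. Azuma's inequality and (3.1) give (3.3).

Since $d\ge2$, the walk $S$ makes on average $O(\ell)$ visits to a ball of radius 3 in $N$ steps, wherever it starts. By the Markov property and a union bound, it visits no ball of radius 2 more than $\ell^3$ times. This gives (G2).

We next use a standard exponential bound. If adapted variables in $[0,B]$ have conditional means summing to at most $A$, then their sum is at most $2A+B\ell^2$ outside a negligible event. The contribution to (G3) of pairs formed by $X_i$ and earlier points at distance at least $\Delta$ is $O^*(1/\Delta)$. For $i\ge1$ its conditional mean is $O^*(1)$ by (2.1). These contributions total $O^*(r^{1/2+\beta})$, which gives (G3).

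Let $\nu_i=O^*(1)$ be the number of points of $H_i$, other than $X_{i-1}$, whose distance from $X_i$ is allowed by (G1). For a point $z$ to be counted, $U_i$ must fall in a slab of width $O^*(r^{-1/2})/|X_{i-1}-z|$. So the conditional mean of $\nu_i$ is $O^*(r^{-1/4}D_{X_{i-1}}^{-1/2})$. By (G3) and the exponential bound,
$$\sum\nu_i=O^*(r^{1/4+2\beta}).\tag{3.5}$$
By (3.2), all these conclusions also hold under $P$.

*Step 2: smoothing the return probabilities.* Work under $P$. Fix a marked point $z$ counted in $\nu_i$, or $z=X_{i-1}$. Let $\pi_j$ be the conditional probability, given $H_i$, that $z$ has rank $j$ as seen from $X_i$. Lemma 2.1 gives $\pi_j\le e^{\Gamma_i|j-j'|}\pi_{j'}$ for $|j-j'|\le1/\Gamma_i$, up to a negligible error. Since the $\pi_j$ sum to 1, it follows that, up to negligible errors,
$$\pi_j\le C\Gamma_i,\qquad|\pi_j-\pi_{j'}|\le C\Gamma_i^2|j-j'|\quad\text{for all }j,j'.\tag{3.6}$$
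By (3.1), (3.5) and Cauchy–Schwarz,
$$\sum h_i'\le C\sum\Gamma_i\nu_i+O(r^{-1})=O^*(r^{-1/8+2\beta}).$$

For the mutual returns, put
$$L=\lceil r^{1/2-4\beta}\rceil,\qquad\psi(t)=L^{-1}(1-|t|/L)_+ .$$
The values of $\psi$ at the integers sum to 1. Let $R_i$ be the rank of $X_{i-1}$ as seen from $X_i$. By (3.6), replacing each $h_i^*$ by $E[\psi(R_i-r)\mid H_i]$ changes the sum by $O(L\sum\Gamma_i^2)=O^*(r^{-2\beta})$.

The function $\psi$ has Lipschitz constant $L^{-2}$. An error $O^*(r^{1/2-10\beta})$ in each argument therefore changes a sum of $N$ terms by $O^*(r^{-2\beta})$. Call such errors *harmless*.

Put $\xi(x)=\Pi^0(B(x,1))-r$. Regularity, applied to annuli about $X_i$, gives
$$R_i-r=rs_{i-1}^d-rs_i^d+O^*(r^{1/4}),\qquad rs_i^d=r-\xi(X_i)+O^*(r^{1/4}).$$
The variable $\psi(rs_{i-1}^d-rs_i^d)$ is determined by the next step and is at most $1/L$. By Azuma's inequality, the conditional expectations may be removed at cost $O^*(\sqrt N/L)=O(r^{-c})$. By (3.3) and regularity, $\xi(X_i)=\xi(X_0+S_i)+O^*(r^{3/8})$. All these errors in the arguments are harmless, so
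$$\sum_{i\le n}h_i^*=\sum_{i=1}^n\psi\big(\xi(X_0+S_i)-\xi(X_0+S_{i-1})\big)+O(r^{-c}).\tag{3.7}$$

*Step 3: averaging.* Suppose first that $S$ is a walk with independent uniform unit steps, independent of the Poisson process, and that $X_0$ is fixed. The extra point at $0$ causes only a harmless error and is ignored.

Given $S$, each argument in (3.7) is a difference of two independent Poisson variables of mean $b_dr$. By the local limit theorem, each term has mean $\epsilon(1+O(r^{-c}))$. Terms belonging to distant parts of the walk depend on disjoint regions. By the bound on visits in Step 1, the terms split into $O^*(1)$ classes of independent variables. Hoeffding's inequality shows that the sum is $\epsilon n+O(r^{-c})$. This holds simultaneously for all $n\le N$ and all vertices $X_0$ of the grid of side $a=r^{-20\beta}$ that lie in $B(0,2r/3)$.

To transfer this to the actual chain, let $[x]$ be the grid vertex nearest to $x$. Let $\bar\xi(x)$ be the centered count in the union of the cubes contained in $B([x],1)$. Regularity and Bernstein's inequality give
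$$\xi(X_0+S_i)=\bar\xi([X_0]+S_i)+O^*(\sqrt{ra}).$$
This error is harmless, both for the independent walk and for the actual chain. The required estimate is thus an event concerning only $[X_0]$, the grid counts and the directions.

Now repeat the construction preceding (3.2), conditioning from the outset on the grid counts. Lemma 2.1 and (3.1) allow this. Under the new law $Q$ the directions are independent of the grid counts, so the estimate fails with negligible probability. By (3.2), the same is true under $P$. This proves (3.4) under $P$. Exceptional skeletons are $P$-negligible by definition.

*Step 4: return to $Q$.* By (3.6), $h_i=O^*(\Gamma_i)$, so $\sum h_i^2=O(r^{-c})$. Consider the first time $n$ at which (3.4) fails or an exceptional skeleton is met. By (3.3) and the validity of (3.4) at earlier times, $\Lambda_n\ge\frac12e^{-\epsilon N}\ge1/r$. The $Q$-probability of this event is therefore at most $r$ times its $P$-probability, and is negligible. The formula for $\Lambda_n$ follows from (3.3) and (3.4). ∎

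**3.2. The length of a chain.** Apply the lemma to the chain of $0$. By (2.1), under either law, separation first fails at a given step with probability $O^*(\Delta)$. It therefore fails by time $N$ with probability $O^*(r^{-\beta})$. By (3.4), the chain closes in some way other than a mutual pair before time $N$ with probability $O(r^{-c})$.

For $n\le n'\le N$ and any function $f$ of $U_1,\dots,U_n$ with $|f|\le1$, the formula for $\Lambda_{n'}$ gives
$$E[f;\ T>n']=e^{-\epsilon n'}E_Qf+O(r^{-c}).\tag{3.8}$$
Since $\epsilon N\to\infty$, we have proved the following result.

**Theorem 3.1.** *For fixed $d\ge2$, as $r\to\infty$, the chain of $0$ ends in a mutual pair with probability tending to 1, and $P(\epsilon T>t)\to e^{-t}$ for every $t\ge0$.*

## 4. Clusters

**4.1. Attaching a branch.** Suppose the chain of $y$ passes through $n$ new points $X_0,\dots,X_{n-1}$ and then reaches a marked point $X_n$. We call this a *branch* of length $n$ with *base* $X_n$. Its rescaled path is
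$$\omega(t)=\sqrt{d\epsilon}\,(X_{n-t/\epsilon}-X_n),$$
interpolated linearly and held constant for $t\ge\epsilon n$. Paths carry the uniform metric. Let $\bar\omega_n$ be the corresponding path for $n$ independent uniform unit steps.

In the next two lemmas, $H$ is a good connected skeleton made of at most $m$ completed chains.

**Lemma 4.1.** *Let $z$ be a point of $H$, let $k\le n\le N$, and let $\varphi$ be bounded and Lipschitz. Then*
$$E_H\sum_y\varphi(\omega)=e^{-\epsilon n}E\varphi(\bar\omega_n)+O(r^{-c}),$$
*where the sum is over the points $y$ whose branch has length $n$ and base $z$ and leaves the skeleton separated.*

*Proof.* By Lemma 2.2 with no new arrow, the starting point $y$ has conditional intensity $\lambda(1+O(r^{-c}))$. Follow its chain to time $n-k$, and suppose it is then alive with a separated skeleton. By Lemmas 2.2 and 2.3, the remaining $k$ steps have the required form with probability
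$$\lambda^{-1}\big(\Theta(z-X_{n-k})+O(r^{-c})\big).$$
This probability is negligible if $|z-X_{n-k}|>2k$. The last $k$ steps affect $\omega$ by only $O^*(\sqrt\epsilon)$.

Pass to $Q$. Lemma 3.1 allows us to replace $X_{n-k}$ by $y+S_{n-k}$, $\Lambda_{n-k}$ by $e^{-\epsilon n}$, and $\omega$ by $\bar\omega_n$. Apart from negligible terms, all errors are confined to the event $|z-y-S_{n-k}|\le3k$, whose probability has integral $O^*(1)$ over $y$. The quantity sought is therefore
$$e^{-\epsilon n}\int E_Q\big[\varphi(\bar\omega_n)\,\Theta(z-y-S_{n-k});\ H_{n-k}\text{ separated}\big]\,dy+O(r^{-c}).$$

We now remove the separation condition. Starting points within $\Delta$ of $H$ contribute $O(N\Delta^d)$. To bound a first failure at step $i$, bound $\Theta(z-y-S_{n-k})$ by a constant times the indicator of
$$|z-y-(S_{n-k}-U_i)|\le k+1 .$$
This event does not involve $U_i$, so (2.1) bounds the contribution by $O^*(\Delta)$. The total over $i$ is $O^*(r^{-\beta})$.

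The law of the directions does not depend on $y$. Integrating first over $y$ and using $\int\Theta=1+O(r^{-c})$ completes the proof. ∎

Call a point *sound* if its own chain is separated, has at most $N$ points, has arrows of length at most 2, and ends in a mutual pair. By Section 3.2, $0$ is sound with probability tending to 1. The next lemma shows that Lemma 4.1 accounts for almost all sound points.

**Lemma 4.2.** *Consider the sound points whose chains meet $H$, and whose branches either have length less than $k$ or destroy separation. Their expected number under $P_H$ is $O(r^{1-c})$.*

*Proof.* There are $O(N)$ points in $H$ itself. Fix a base $z$ and a length $1\le n<k$. By Lemma 2.2 and the column masses in Lemma 2.3(a), the expected number of separated branches is at most 2. These branches total $O^*(N)$.

For a sound point, separation can be destroyed only by a new point $X_i$ falling within $\Delta$ of a point $v$ of $H$. Consider the first such $i$, and fix $i$ and $v$.

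If $i\le k$, the same two lemmas bound the expected number of starting points by $C\lambda\Delta^d$.

If $i>k$, condition on $H_{i-k}$. Lemmas 2.2 and 2.3(b) bound the relevant density of $X_i$ by $C$, and confine it to distance $2k$ from $X_{i-k}$. Integrating over the starting point as in Lemma 4.1 gives $O^*(\lambda\Delta^d)$.

Summing over $i$ and $v$ gives $O^*(N^2r\Delta^d)=O^*(r^{1-2\beta})$. ∎

**4.2. Size and shape.** A cluster containing a cycle is almost surely finite. Indeed, let each point send unit mass to the first point of its chain lying on a cycle. By mass transport, the expected mass received is finite. So $\mathcal C$ is finite with probability tending to 1.

On this event, sample $y_1,\dots,y_m$ independently and uniformly from $\mathcal C$. Branch 0 is the chain of $0$, with length $n_0=T$ and base $X_T$. Branch $j$ runs from $y_j$ to the earlier branches and has length $n_j$. Number the marked points branch by branch, from base toward tip. Record the sampled tree as
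$$\mathcal T_m=(t_0,\dots,t_m;\ \alpha_1,\dots,\alpha_m;\ \omega_0,\dots,\omega_m).$$
Here $t_j=\epsilon(n_0+\dots+n_j)$, $\alpha_j$ is $\epsilon$ times the number of the base of branch $j$, and $\omega_j$ is the rescaled path of that branch.

The limit is Aldous's (1991) line-breaking construction. Let $\rho_0<\rho_1<\cdots$ be a Poisson process of rate $t\,dt$ on $(0,\infty)$. For $Z>0$, define $\mathcal R_m(Z)$ as follows:

- $t_j=\sqrt Z\rho_j$, with $t_{-1}=0$;
- given these, the $\alpha_j$ are independent and uniform on $(0,t_{j-1})$;
- the $\omega_j$ are independent standard Brownian motions in $\mathbb R^d$, stopped at times $t_j-t_{j-1}$.

This is the subtree spanned by the root and $m+1$ uniform leaves in a Brownian continuum random tree of mass $Z$, together with Brownian motion indexed by it.

**Theorem 4.1.** *Fix $d\ge2$ and $m\ge0$. As $r\to\infty$,*
$$\Big(\frac{|\mathcal C|}{4\pi b_dr},\ \mathcal T_m\Big)\longrightarrow\big(Z,\ \mathcal R_m(Z)\big)$$
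*in distribution, where $Z$ has the $\chi_1^2$ law and is independent of the variables used to construct $\mathcal R_m$.*

*Proof.* Let $\mathcal C^*$ be the set of sound points of $\mathcal C$. By mass transport,
$$E\big[|\mathcal C\setminus\mathcal C^*|/|\mathcal C|;\ |\mathcal C|<\infty\big]\le P(0\text{ is not sound})\to0 .$$
We may therefore replace $\mathcal C$ by $\mathcal C^*$. Put $Z_r=\epsilon^2|\mathcal C^*|$.

Call $(y_1,\dots,y_m)\in(\mathcal C^*)^m$ *admissible* if $0$ is sound, the successive skeletons are good, and $n_1,\dots,n_m\ge k$. Let
$$Y_m(f)=\epsilon^{2m}\sum_{\text{admissible}}f(\mathcal T_m),\qquad Y_m=Y_m(1),$$
where $f$ is a product of bounded Lipschitz functions of the coordinates.

For branch 0, apply (3.8) on short intervals of values of $T$, together with (3.3) and Donsker's theorem. This shows that $(t_0,\omega_0)$ converges to an exponential time and an independent Brownian motion stopped at that time. Since $\epsilon N=O(\sqrt\ell)$, (3.8) also gives convergence of all moments of $t_0$ on the event that $0$ is sound.

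For each later branch, sum Lemma 4.1 over the base and the length. The accumulated error is $O(\epsilon^2N^2r^{-c})=o(1)$. The restrictions that branches have length at least $k$ and chains at most $N$ points vanish in the limit, since $\epsilon k\to0$ and $\epsilon N\to\infty$. Riemann sums and Donsker's theorem give
$$EY_m(f)\to\int e^{-t_m}\,Ef\ dt_0\cdots dt_m\,d\alpha_1\cdots d\alpha_m .\tag{4.1}$$
The integral is over $0<t_0<\dots<t_m$ and $0<\alpha_j<t_{j-1}$, and $E$ averages over the Brownian paths.

Given $Z$, the coordinates $(t_j,\alpha_j)$ of $\mathcal R_m(Z)$ have density $Z^{-m-1}t_me^{-t_m^2/2Z}$ on this region. For $Z\sim\chi_1^2$,
$$E\big[Z^{-1}te^{-t^2/2Z}\big]=\int_0^\infty\frac{t}{\sqrt{2\pi z^3}}\,e^{-t^2/2z-z/2}\,dz=e^{-t}.$$
So the right side of (4.1) equals $E[Z^mf(\mathcal R_m(Z))]$. In particular, $EY_m\to EZ^m$ for every $m$.

It remains to remove admissibility. Lemmas 3.1 and 4.2, applied with one further chain, give
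$$0\le Y_mZ_r-Y_{m+1},\qquad E[Y_mZ_r-Y_{m+1}]\to0 .\tag{4.2}$$
Since $Y_0\to1$ in probability and $EY_1$ is bounded, $Z_r$ is tight. Induction in (4.2) shows that $Z_r^m-Y_m\to0$ in probability. Also $Y_m\le Z_r^m$, so for $m\ge1$ we have $Y_m^{1+1/m}\le Y_mZ_r$. The last expression has bounded mean, so $Y_m$ is uniformly integrable.

Let $\Phi_r$ be the average of $f(\mathcal T_m)$ over all $m$-tuples from $\mathcal C^*$. Regard $f$ also as a function of $\mathcal T_{m+j}$, for $j\ge0$. Then $Y_{m+j}(f)$ is uniformly integrable, and it differs from $Z_r^{m+j}\Phi_r$ by a term tending to 0 in probability. Every subsequential limit $(Z',\Phi)$ of $(Z_r,\Phi_r)$ therefore satisfies
$$E[Z'^{\,m+j}\Phi]=E[Z^{m+j}f(\mathcal R_m(Z))]\qquad(j\ge0).$$

Taking $m=0$ and $f=1$ shows that $Z'\sim\chi_1^2$, since this law is determined by its moments. For general $f$, the signed measure $E[Z'^m\Phi;\ Z'\in\cdot\,]$ has an exponential moment and is likewise determined by its moments. As $Z'>0$ almost surely,
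$$E[g(Z')\Phi]=E[g(Z)f(\mathcal R_m(Z))]$$
for every bounded continuous $g$. These product test functions determine weak convergence, and the theorem follows. ∎

## 5. Related work and additional results

The probability of a mutual pair of $r$th neighbors was studied by Clark (1956) and Dacey (1969), and obtained in general by Cox (1981). The first half of Theorem 2.1 is an elementary evaluation of that probability. Schilling (1986) computed the neighbor-sharing values. The second half of Theorem 2.1 shows that the limit $3/2$ which he found on the line occurs in no higher dimension. Newman et al. (1983) and Yao and Simons (1996) obtained Poisson limits for neighbor counts, with the ranks fixed and $d\to\infty$.

Clusters have previously been studied at fixed rank. For $r=1$, Häggström and Meester (1996) proved that they are finite. Kozakova et al. (2006) found the order of the tails of their diameter and path length, and the limiting law of the distance to the mutual pair as $d\to\infty$. Coupier et al. (2016) gave general criteria for the finiteness of clusters in Poisson graphs with one arrow per point.

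The closest result is that of Basdevant et al. (2026). For a walk whose ranks are drawn from a bounded distribution, they prove that the number of visited points has an exponential tail. This includes $T$ for each fixed $r$, with constants depending on $r$. Their argument finds traps in unexplored territory, and it does not identify the scale of $T$. Theorem 3.1 gives the scale and the limit law for large $r$, and shows that the chain is stopped by a single mutual pair. We know of no earlier large-rank limit for the size or shape of the cluster.

The limiting tree, and the idea of identifying a random tree by attaching sampled paths one at a time, are due to Aldous (1991), (1993a). What is needed here in addition is the control of exact ranks in overlapping balls, supplied by Lemmas 2.1–2.3 and 3.1.

Two consequences of Theorem 4.1 may be noted, again for fixed $d\ge2$. First, center the cluster at its mutual pair and multiply distances by $\sqrt d\,|\mathcal C|^{-1/4}$. Since the theorem holds for every $m$, the empirical distribution of the cluster converges in law to integrated super-Brownian excursion (Aldous (1993b)), in the normalization of Section 4.2. The limit is independent of $Z$. For a process of unit intensity, a typical member of the cluster thus lies at distance of order $r^{1/4+1/d}$ from the mutual pair.

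Second, the number of clusters per point having more than $x\epsilon^{-2}$ members is $E[|\mathcal C|^{-1};\ |\mathcal C|>x\epsilon^{-2}]$. For fixed $x>0$ this is asymptotic to
$$\epsilon^2\int_x^\infty(2\pi t^3)^{-1/2}e^{-t/2}\,dt .$$

The dimension enters the size law only through $b_d$, which equals $C_d/(1-C_d)$ in Schilling's notation. Table 1 lists some values. The last column is the limit of the constants, taken after the limit in $r$.

TABLE 1. The constant in $|\mathcal C|/r\to4\pi b_d\,\chi_1^2$

| $d$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $b_d$ | 0.609 | 0.688 | 0.747 | 0.793 | 1 |
| $4\pi b_d$ | 7.65 | 8.64 | 9.38 | 9.96 | 12.57 |

Theorem 4.1 concerns sampled subtrees and makes no assertion about the most distant point of a cluster. The case $d=1$, where (2.1) fails, is left open.
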